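# Time Variation Removes Contamination Bias in Nonparanormal Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-varying nonparanormal graphical models when a fraction $\varepsilon$ of the observations are outliers. For a static graph, outliers cause an error of order $\varepsilon$ at every sample size. We show that time variation can remove this error. If one latent correlation varies with the index and the contamination does not, then the whole correlation matrix, including the entries that never change, can be estimated at the uncontaminated rate. This holds for every fixed $\varepsilon<1$, every outlier distribution and unknown marginal transformations. More generally, we determine the high-dimensional minimax rate as a function of the amount of contamination, its drift over the index and the variation of the correlations. The rate is attained in polynomial time. We also construct finite-sample confidence bands and edge tests that adapt to the unknown variation.

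## 1. Introduction

Suppose that a network changes with an index $Z\in[0,1]$, such as age, and that some measurements are artifacts. We observe independent copies $(X_i,Z_i)$, $i\le n$, of a pair with conditional law

$$
X\mid Z=z\ \sim\ P_z=\lambda(z)\,\mathsf{NPN}_d(0,\Sigma(z),f)+R_z. \tag{1}
$$

The first term is the time-varying nonparanormal model of Lu, Kolar and Liu (2018). Its graph $G^*(z)$ is the off-diagonal support of $\Omega(z)=\Sigma(z)^{-1}$. The contamination $R_z$ is an unknown nonnegative measure of mass $1-\lambda(z)$.

Resistance to outliers was a stated aim of Lu et al. Their simulations include outliers, but their theorems concern $R_z=0$. The static theory of robust estimation suggests that contamination must add a bias of order $\varepsilon$, which would make weak edges undetectable at any sample size.

We show that the answer depends on three quantities:

$$
\varepsilon\ge\sup_z R_z(\mathbb R^d),\qquad \eta\ge\sup_{z,z',B}|R_z(B)-R_{z'}(B)|,\qquad \Delta=\max_{j\ne k}\sup_{z,z'}|\Sigma_{jk}(z)-\Sigma_{jk}(z')|. \tag{2}
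$$

They measure the amount of contamination, its drift and the variation of the signal. Taking $\eta=\varepsilon$ leaves the drift unrestricted. Let the correlations have smoothness $\beta$, and let $r\asymp(\log(dn)/n)^{\beta/(2\beta+1)}$ be the uncontaminated rate. When $d$ is at least a power of $n$, we prove that the minimax error, uniformly over entries and index values, has order

$$
\psi(\Delta)=r+\min\left\{\varepsilon,\ \frac{\eta}{\Delta}+\Big(\frac r\Delta\Big)^{1+\frac1{2\beta}}\right\},\qquad \psi(0)=r+\varepsilon. \tag{3}
$$

In particular, if $\eta=0$ and $\Delta\gtrsim r^{1/(2\beta+1)}$, the rate is $r$ even when 99% of the observations are outliers. One varying pair suffices. It need not be known or connected to the edges of interest. For fixed $\varepsilon>0$, consistent estimation is possible exactly when $(r+\eta)/\Delta\to0$.

Subtracting the laws at two index values cancels stable contamination. It also cancels every univariate margin and every bivariate law that does not change, so the main difficulty is to recover the model from what remains. We find a Kendall's tau identity for the signed difference that recovers each varying correlation. We then show that three- and four-variate differences involving one varying pair determine all the other correlations.

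### 1.1 Related Literature

Zhou, Lafferty and Wasserman (2010) estimate smoothly varying Gaussian graphs. Lu et al. (2018) treat the nonparanormal case, obtain the rate $r$ for $\beta=2$, and formulate the three tests considered below. Bai and Wu (2023) study inference for correlation networks of nonstationary time series.

For static models, Chen, Gao and Ren (2018) show that an error of order $\varepsilon$ is unavoidable under Huber contamination. Loh and Tan (2018) obtain the entrywise bound $\varepsilon+\sqrt{\log d/n}$ for rank-based estimators under cellwise contamination. Luo and Gao (2024) show that confidence intervals for a Gaussian mean shrink at best logarithmically when $\varepsilon$ is unknown. Formula (3) contains the static error $\varepsilon$ at $\Delta=0$. For fixed $\Delta>0$ and $\eta=0$, our bands shrink polynomially without knowledge of the contamination fraction.

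The idea that covariate variation can identify mixture components comes from econometrics (Henry, Kitamura and Salanié, 2014). The closest work we know is Kitamura and Laage (2018), who use covariate-dependent location shifts and obtain polynomial rates. In (1) the clean margins do not move, and they are unknown. In regression, restrictions on the outliers are also known to improve on the Huber rate (d'Orsi, Novikov and Steurer, 2021; Diakonikolas et al., 2026). Our confidence set follows the multiresolution principle of Davies, Kovac and Meise (2009), and we invert correlation matrices with CLIME (Cai, Liu and Luo, 2011).

### 1.2 Notation

We identify a finite signed measure with its distribution function. We write $\Phi_\Gamma$ for the distribution function of $N(0,\Gamma)$, $\|\cdot\|_{\max}$ for the entrywise maximum norm, $\|\cdot\|_1$ for the maximum absolute column sum, and $\operatorname{osc}g=\sup g-\inf g$. The Hölder class on $[0,1]$ is $\mathcal H(\beta,L)$. Primes never denote derivatives. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the structural constants of Section 2.1. Throughout, $n\ge4$, $d\ge2$, $\alpha\in(0,1)$, and

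$$
\ell=\log(dn/\alpha),\qquad r=(\ell/n)^{\beta/(2\beta+1)}.
$$

## 2. Preliminaries

The law $\mathsf{NPN}_d(0,\Sigma,f)$ has distribution function $\Phi_\Sigma(f(x))$. Here $\Sigma$ is a correlation matrix and $f_j=\Phi^{-1}\circ F_j$ for arbitrary continuous distribution functions $F_j$.

We put $\theta_{jk}=\arcsin\Sigma_{jk}$. For an angle $t$, let $\Phi_t$ be the standard bivariate normal distribution function with correlation $\sin t$. Plackett's (1954) identity reads

$$
\partial_t\Phi_t=\frac{k_t}{2\pi},\qquad k_t(u,v)=\exp\Big\{-\frac{u^2}2-\frac{(v-u\sin t)^2}{2\cos^2t}\Big\}. \tag{4}
$$

Every $k_t$ is nonnegative, vanishes at infinity, and has maximum $1$ at the origin. Sheppard's formula for the difference of two independent vectors gives

$$
\int\Phi_t\,d\Phi_{t'}=\frac14+\frac1{2\pi}\arcsin\frac{\sin t+\sin t'}2,
$$

which is equivalent to Corollary 32 of Lu et al. (2018). Differentiating in both angles yields

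$$
h(t,t'):=\int k_t\,dk_{t'}=2\pi\,\partial_t\partial_{t'}\arcsin\frac{\sin t+\sin t'}2,\qquad h(t,t)=\frac\pi2\tan t. \tag{5}
$$

These integrals are unchanged when both functions are composed with $f$.

### 2.1 Contaminated Time-Varying Model

Fix structural constants $\beta,L>0$, $\kappa\ge2$, $\bar\varepsilon<1$ and $\underline f\in(0,1]$. We assume that $Z$ has a density bounded below by $\underline f$.

For $\varepsilon\le\bar\varepsilon$, the class $\mathcal P(\varepsilon,\eta)$ consists of the models $P=(\Sigma,f,R)$ of the form (1) that satisfy the two inequalities in (2), have $\Sigma_{jk}\in\mathcal H(\beta,L)$, and have $\Sigma(z)\succeq\kappa^{-1}I$ for all $z$. The measures $R_z$ may have atoms and need only be measurable in $z$. We write $\Delta(P)$ for the variation in (2).

### 2.2 Kendall's Tau of a Difference

Kendall's tau of a continuous bivariate law $F$ is $4\int F\,dF-1$. The same quadratic form, applied to a difference of laws, identifies a varying correlation.

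**Proposition 1.** *Let $\eta=0$, and let $D$ be the $(j,k)$ margin of $P_{z'}-P_z$. As $z'\to z$ through points with $\Sigma_{jk}(z')\ne\Sigma_{jk}(z)$,*

$$
\frac2\pi\,\frac{\int D\,dD}{\|D\|_\infty^2}\ \longrightarrow\ \frac{\Sigma_{jk}(z)}{\sqrt{1-\Sigma_{jk}(z)^2}}.
$$

**Proof.** By (4), $D/\|D\|_\infty$ is, up to sign, the average of $k_t\circ f$ over $t$ between $\theta_{jk}(z)$ and $\theta_{jk}(z')$. Apply (5) and the continuity of $h$. ∎

The limit does not involve $\lambda$, $R$ or $f$.

## 3. Inferential Methods

### 3.1 Confidence Band

For a closed interval $I\subset[0,1]$, let $N_I=\#\{i:Z_i\in I\}$, and let $\widehat F_I$ be the empirical distribution function of the corresponding $X_i$. Let $\mathcal C$ be the set of $P'\in\mathcal P(\varepsilon,\eta)$ such that

$$
\Big|\widehat F_I(x)-\frac1{N_I}\sum_{Z_i\in I}P'_{Z_i}(x)\Big|\le4\sqrt{\ell/N_I} \tag{6}
$$

whenever $N_I\ge1$ and all but at most four coordinates of $x$ equal $+\infty$.

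Let $\widehat\Sigma_{jk}(z)$ be the midpoint of the smallest closed interval containing $\{\Sigma'_{jk}(z):P'\in\mathcal C\}$. Let $\widehat w$ be the supremum of the half-lengths of these intervals. If $\mathcal C$ is empty, put $\widehat\Sigma=I$ and $\widehat w=1$.

The construction uses neither a bandwidth nor $\Delta$. If the contamination fraction is unknown, take $\varepsilon=\bar\varepsilon$.

### 3.2 Edge Testing

Suppose that $\|\Omega(z)\|_1\le M$ for all $z$. Let the column $\widehat\Omega_j(z)$ minimize $\|v\|_1$ subject to $\|\widehat\Sigma(z)v-\mathbf e_j\|_\infty\le M\widehat w$, and set it to zero if this program is infeasible. Define

$$
\widehat G(z)=\{(j,k):j\ne k,\ |\widehat\Omega_{jk}(z)|>2M^2\widehat w\}.
$$

- The **edge presence test** rejects $\Omega_{jk}(z_0)=0$ if $(j,k)\in\widehat G(z_0)$.
- The **super-graph test** rejects $G^*(z_0)\subset G$ if $\widehat G(z_0)\not\subset G$.
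- The **uniform edge presence test** rejects "$G^*(z)\subset G$ on $[z_L,z_U]$" if $\widehat G(z)\not\subset G$ for some $z$ in that interval.

## 4. Theoretical Properties

### 4.1 Validity of Tests

**Theorem 2.** *For every $P\in\mathcal P(\varepsilon,\eta)$, on an event of probability at least $1-\alpha$,*

$$
\sup_z\|\widehat\Sigma(z)-\Sigma(z)\|_{\max}\le\widehat w.
$$

*If $\sup_z\|\Omega(z)\|_1\le M$, then on the same event $\sup_z\|\widehat\Omega(z)-\Omega(z)\|_{\max}\le2M^2\widehat w$ and $\widehat G(z)\subset G^*(z)$ for all $z$. Hence all the tests of Section 3.2 have level $\alpha$ simultaneously.*

### 4.2 Consistency of Estimation

**Theorem 3.** *For every $P\in\mathcal P(\varepsilon,\eta)$, on an event of probability at least $1-2\alpha$, the conclusions of Theorem 2 hold and*

$$
\widehat w\le C\psi(\Delta(P)).
$$

*If $\sup_z\|\Omega(z)\|_1\le M$, then $\widehat G(z)$ contains every edge with $|\Omega_{jk}(z)|>4CM^2\psi(\Delta(P))$. If also each column of $\Omega(z)$ has at most $s$ nonzero entries, then $\sup_z\|\widehat\Omega(z)-\Omega(z)\|_1\le4CsM^2\psi(\Delta(P))$.*

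Theorems 2 and 3 are proved in Appendices A and B. We do not claim that $\mathcal C$ can be computed efficiently. For estimation, however, the proof leads to an algorithm. We count real arithmetic, elementary functions and Gaussian distribution functions of dimension at most four at unit cost.

**Theorem 4.** *There is an estimator $\widetilde\Sigma$ with entries in $[-1,1]$, computable in $d^2n^{O(1)}$ operations without knowledge of $\Delta(P)$, such that for every $P\in\mathcal P(\varepsilon,\eta)$, with probability at least $1-2\alpha$,*

$$
\sup_z\|\widetilde\Sigma(z)-\Sigma(z)\|_{\max}\le C\psi(\Delta(P)).
$$

The algorithm is given in Appendix C.

These results also apply to the general cellwise model of Alqallaf et al. (2009). Let the mask and the replacement values have any joint law, independent of the clean data and of $Z$. Because the clean margins do not depend on $z$, each *pair* of coordinates follows (1) with $\eta=0$, where $\lambda$ is the probability that both cells are kept. If these probabilities are at least $1-\bar\varepsilon$, Theorem 3 applied to each pair recovers every varying correlation, even when no row is entirely clean.

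#### 4.2.1 Optimality of the Rate

Let $\psi_*$ denote $\psi$ with $\ell$ replaced by $\log d$.

**Theorem 5.** *There are $c,\Delta_0>0$ with the following property. Let $d\ge4$, $\log d\le n$ and $0\le\Delta\le\Delta_0$, and let $Z$ be uniform. Consider the models in $\mathcal P(\varepsilon,\eta)$ with $\Delta(P)\ge\Delta$, graphs of degree at most one and $\|\Omega(z)\|_1\le2$. Every test of "$G^*(z)\subset\{(1,2)\}$ for all $z$" against*

$$
\sup_z\min\{|\Sigma_{jk}(z)|,|\Omega_{jk}(z)|\}\ge c\,\psi_*(\Delta)\quad\text{for some }3\le j<k
$$

*has worst-case type I and type II errors summing to at least $1/2$.*

The proof is in Appendix D.

**Corollary 6.** *Under the conditions of Theorem 5, suppose that $d\ge n^a$ for a fixed $a>0$, and take $\alpha=1/n$. Then, with constants that also depend on $a$,*

$$
\inf_{\widetilde\Sigma}\ \sup_{P\in\mathcal P(\varepsilon,\eta):\,\Delta(P)\ge\Delta}\mathbb E\sup_z\|\widetilde\Sigma(z)-\Sigma(z)\|_{\max}\ \asymp\ \psi(\Delta).
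$$

**Proof.** Here $\psi\asymp\psi_*$. The upper bound follows from Theorem 4, since $\psi$ is nonincreasing and $1/n\le r$. Thresholding an estimator gives a test, so Theorem 5 gives the lower bound. ∎

In the same regime and for fixed $M\ge2$, the entrywise rate of $\widehat\Omega$ and the detection rate of the uniform test on $[0,1]$ are also optimal. For smaller $d$, the upper and lower bounds differ only by a power of $\log n$.

## 5. Discussion

The contamination bias in a time-varying graph has order $\min(\varepsilon,\eta/\Delta)$. A large amount of stable contamination can therefore be less harmful than a small amount that drifts. An outlier fraction that changes with the index counts as drift.

The bound $\eta$ is a sensitivity parameter that valid inference cannot do without. The second construction in Appendix D gives a clean model and a drifting one with identical observable laws.

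Our tests are conservative, the exponent in Theorem 4 is large, and we have not optimized the dependence on $M$, $s$ or $1-\bar\varepsilon$. A practical algorithm with asymptotically exact tests remains to be found.

## Appendix A. Proofs of Theorems 2 and 3

**Lemma 7.** *Each of the following holds with probability at least $1-\alpha$.*

1. *The true model belongs to $\mathcal C$.*
2. *$N_I\ge\underline fn|I|/4$ for every interval with $|I|\ge64\ell/(\underline fn)$.*

**Proof.** For part 1, condition on the $Z_i$. Intervals determine at most $n^2$ subsamples. For each subsample and coordinate, let $q_1,\dots,q_{n-1}$ be the $i/n$ quantiles of the average true law. Every closed half-line is bracketed, with mass gap at most $1/n$, by two of the $2n$ sets $\emptyset$, $\mathbb R$, $(-\infty,q_i)$, $(-\infty,q_i]$.

Apply Hoeffding's inequality to products of these sets over at most four coordinates. The union bound involves at most $2d^4n^6\le(dn)^6$ one-sided events. The left side of (6) is therefore at most $\sqrt{3\ell/N_I}+4/n\le4\sqrt{\ell/N_I}$.

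For part 2, unless the claim is vacuous, partition $[0,1]$ into equal cells of length between $8\ell/(\underline fn)$ and $16\ell/(\underline fn)$. By Chernoff's bound, each cell contains at least half its expected count, except with probability $e^{-\ell}$. There are at most $n$ cells. Every interval in question contains cells covering at least half of it. ∎

The core of the argument is deterministic.

**Proposition 8.** *If the design satisfies part 2 of Lemma 7 and $P,P'\in\mathcal C$, then*

$$
\sup_z\|\Sigma(z)-\Sigma'(z)\|_{\max}\lesssim\psi(\Delta(P)).
$$

**Proof of Theorems 2 and 3.** When $P\in\mathcal C$, the band covers $\Sigma$. Then $\Omega_j(z)$ is feasible for the program in Section 3.2, so $\|\widehat\Omega_j\|_1\le\|\Omega_j\|_1\le M$. Hence $\|\Sigma\widehat\Omega_j-\mathbf e_j\|_\infty\le2M\widehat w$. Multiplying by $\Omega$ gives $\|\widehat\Omega_j-\Omega_j\|_\infty\le2M^2\widehat w$, which proves Theorem 2.

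Proposition 8 bounds $\widehat w$. Finally, $\|\widehat\Omega_j\|_1\le\|\Omega_j\|_1$ implies that the $\ell_1$ error off the support of $\Omega_j$ is at most the error on it. Thus $\|\widehat\Omega_j-\Omega_j\|_1\le4sM^2\widehat w$. ∎

## Appendix B. Proof of Proposition 8

We may assume $r\le1$ and $\eta\le\varepsilon$. Put $\Delta=\Delta(P)$, $\bar r=r+\eta$, and, for $0<t\lesssim1$,

$$
e(t)=r+\frac1t\Big(\eta+\sqrt{\frac{\ell}{nt^{1/\beta}}}\Big)=r+\frac\eta t+\Big(\frac rt\Big)^{1+\frac1{2\beta}}.
$$

Then $\bar r\lesssim e(t)$ and $\psi(\Delta)=\min\{r+\varepsilon,e(\Delta)\}$, with $e(0)=\infty$. Call $t$ *resolved* if $e(t)$ is below a sufficiently small constant. In that case $\bar r/t$ and $\ell/(nt^{1/\beta})$ are as small as we need.

Let $\mathcal K$ be the compact convex set of correlation matrices, of a given size at most four, with eigenvalues at least $1/(2\kappa)$. Each derivative of $\Phi_\Gamma(p)$ in $(\Gamma,p)$ is bounded uniformly over $\Gamma\in\mathcal K$ and $p$.

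For $g\in\mathcal H(\beta,C)$, the Landau–Kolmogorov inequality gives

$$
\|g^{(i)}\|_\infty\lesssim w^{-i}\operatorname{osc}g+w^{\beta-i},\qquad 1\le i<\beta,\quad 0<w\le1.
$$

We use two consequences. First, $\theta_{jk}$ and $z\mapsto\Phi_{\Sigma_J(z)}(p)$ belong to $\mathcal H(\beta,C)$, uniformly in $p$ and in sets $J$ of at most four coordinates. Second, taking $w\asymp t^{1/\beta}$ gives the following statement, which is immediate for $\beta\le1$.

**(S)** If $g\in\mathcal H(\beta,C)$ and $\operatorname{osc}g\lesssim t\lesssim1$, then for each $c>0$ there is $\tilde c>0$ such that $g$ varies by at most $ct$ on intervals of length $\tilde c\,t^{1/\beta}$.

### B.1 An Affine Relation Between the Two Models

Write $\lambda=\lambda(0)$, $\lambda'=\lambda'(0)$ and $\lambda_0=1-\bar\varepsilon$. A *companion* on $J$ is a number $\gamma\in[\lambda_0,1/\lambda_0]$ together with a path $\Sigma':[0,1]\to\mathcal K$, not necessarily smooth, whose angles satisfy

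$$
\theta'_{jk}(z)=o_{jk}+\gamma\,\theta_{jk}(z)+O(\bar r) \tag{7}
$$

uniformly in $z$, for some offsets $o_{jk}$. We will reuse the results on companions in Appendix C.

**Lemma 9.** *The model $P'$ gives a companion on every $J$, with $\gamma=\lambda/\lambda'$. Moreover, $\sup_z\|\Sigma-\Sigma'\|_{\max}\lesssim r+\varepsilon$.*

**Proof.** For $x$ as in (6), let

$$
G(z,x)=\lambda\Phi_{\Sigma(z)}(f(x))-\lambda'\Phi_{\Sigma'(z)}(f'(x))+R_0(x)-R'_0(x).
$$

This differs from $P_z(x)-P'_z(x)$ by at most $4\eta$. Therefore

$$
\Big|\frac1{N_I}\sum_{Z_i\in I}G(Z_i,x)\Big|\le4\eta+8\sqrt{\ell/N_I}. \tag{8}
$$

Let $t=\sup_z|G(z,x)|$. By (S), on some interval of length $\gtrsim t^{1/\beta}$, the function $G(\cdot,x)$ has constant sign and magnitude at least $t/2$. If $t\ge Cr$, Lemma 7 applies to this interval, and (8) gives $t\lesssim\eta+r$. Thus $\|G\|_\infty\lesssim\bar r$.

The functional $\Lambda(D)=2\pi(\sup D+\inf D)$ is Lipschitz in the supremum norm. By (4),

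$$
\Lambda\big(\lambda(\Phi_t-\Phi_{t'})\circ f\big)=\lambda(t-t'). \tag{9}
$$

Applying $\Lambda$ to the two parts of $G(z,\cdot)-G(0,\cdot)$ gives

$$
\lambda\{\theta_{jk}(z)-\theta_{jk}(0)\}=\lambda'\{\theta'_{jk}(z)-\theta'_{jk}(0)\}+O(\bar r),
$$

which is (7).

The clean bivariate distribution functions of the two models differ by $O(\bar r+\varepsilon)$. Subtract from each the product of its margins, and apply (9) with weight $1$ and $t'=0$. This gives $|\theta_{jk}-\theta'_{jk}|\lesssim r+\varepsilon$. ∎

It remains to prove the bound $e(\Delta)$. This is trivial unless $\Delta$ is resolved.

A *window pair at scale $t$* consists of two intervals $I_0,I_1$ of length $\gtrsim t^{1/\beta}$. Let $W_0,W_1$ be uniform on the design points in $I_0,I_1$, and let $V$ be uniform on $[0,1]$, all independent. In Appendices B and C, $\mathbb E$ refers only to these variables. For a path $g$, write

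$$
\nabla g=g(W_1)-g(W_0),\qquad g_V=g(W_0)+V\nabla g.
$$

On at most four coordinates, put $D=\lambda\,\mathbb E[\Phi_{\Sigma(W_1)}-\Phi_{\Sigma(W_0)}]\circ f$, and define $D'$ likewise. For resolved $t$, (8) gives

$$
\|D-D'\|_\infty\lesssim t\,e(t). \tag{10}
$$

### B.2 A Varying Pair

Fix a pair $(j,k)$, drop its subscripts, and suppose that $\delta=\operatorname{osc}\theta$ is resolved. All angles below lie in a fixed compact subinterval of $(-\pi/2,\pi/2)$.

By (5) and symmetry, both partial derivatives of $h$ are at least $\pi/4$ on the diagonal. Choose $c_1\le1/4$ so that both are at least $1/2$ whenever $|t-t'|\le c_1\pi/\lambda_0$.

A window pair at scale $\delta$ is *attached* to an endpoint of the range of $\theta$ if $\theta$ stays within $c_1\delta$ of that endpoint on $I_0\cup I_1$, and $\nabla\theta\gtrsim\delta$. By continuity and (S), such a pair exists at each endpoint. Fix one for each. For a path with $\nabla g>0$, define a probability measure $\nu_g$ and a number $\mathcal T(g)$ by

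$$
\int\varphi\,d\nu_g=\frac{\mathbb E[\nabla g\,\varphi(g_V)]}{\mathbb E\nabla g},\qquad \mathcal T(g)=\iint h\,d\nu_g\,d\nu_g.
$$

**Lemma 10.** *Let $(\gamma,\theta')$ be any companion, and put $\mathcal E=\sup_z|\theta-\theta'|$. Let $\xi$ be the larger value of $|\mathcal T(\theta')-\mathcal T(\theta)|$ over the two attached pairs. Then*

$$
\mathcal E+\delta|\gamma-1|\lesssim\xi+\bar r.
$$

*Also, $\int\varphi\,d(\nu_{\theta'}-\nu_\theta)=O(\mathcal E+\bar r)$ for every 1-Lipschitz $\varphi$, and hence $\xi\lesssim\mathcal E+\bar r$.*

**Proof.** Let $T(t)=o+\gamma t$. By (7), $\nabla\theta'=\gamma\nabla\theta+O(\bar r)>0$ and $\theta'_V=T(\theta_V)+O(\bar r)$. The weights $\nabla\theta'/\mathbb E\nabla\theta'$ and $\nabla\theta/\mathbb E\nabla\theta$ differ by a mean-zero variable of size $O(\bar r/\delta)$. Since $\varphi(T\theta_V)$ has oscillation $O(\delta)$,

$$
\int\varphi\,d\nu_{\theta'}=\int\varphi\circ T\,d\nu_\theta+O(\bar r). \tag{11}
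$$

Let $\zeta$ be the maximum of $|T(t)-t|$ over the range of $\theta$. Then $\zeta=\mathcal E+O(\bar r)$, so (11) proves the second assertion. Also $\delta|\gamma-1|\le2\zeta$.

The maximum $\zeta$ is attained at an endpoint. Within $\delta/4$ of that endpoint, the affine function $T(t)-t$ has constant sign and magnitude at least $\zeta/2$. Use the window pair attached there, and let $t,t'$ lie in the support of $\nu_\theta$. Along the segment from $(t,t')$ to $(Tt,Tt')$, the two coordinates differ by at most $c_1\delta/\lambda_0$. Both partial derivatives of $h$ are therefore at least $1/2$ on this segment.

It follows that $h(Tt,Tt')-h(t,t')$ has constant sign and magnitude at least $\zeta/2$. Integrating, and applying (11) in each variable, gives $\zeta/2\le\xi+O(\bar r)$. ∎

**Lemma 11.** *For the models $P$ and $P'$,*

$$
\sup_z|\theta-\theta'|+\delta|\gamma-1|+\sup_{x:\,f_j(x)\in[1,2]}|f_j(x)-f'_j(x)|\lesssim e(\delta).
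$$

**Proof.** For an attached window pair, (4) gives $\|D\|_\infty=\lambda\,\mathbb E\nabla\theta/(2\pi)\gtrsim\delta$, and

$$
S:=\frac D{\|D\|_\infty}=\int k_t\circ f\,d\nu_\theta(t),\qquad \int S\,dS=\mathcal T(\theta).
$$

The same formulas hold with primes. Both $S$ and $S'$ have bounded total variation, and $\|S-S'\|_\infty\lesssim e(\delta)$ by (10).

For any two finite signed measures on $\mathbb R^2$,

$$
\Big|\int S\,dS-\int S'\,dS'\Big|\le4(\|S\|_{\rm TV}+\|S'\|_{\rm TV})\|S-S'\|_\infty. \tag{12}
$$

Indeed, by Fubini's theorem the difference equals $\int(S-S')\,dS+\int(S-S')([y,\infty))\,dS'(y)$, and inclusion–exclusion bounds the last integrand. Lemma 10 now bounds the first two terms in the statement.

For the third term, let $\mu(u)=\sup_v\int k_t(u,v)\,d\nu_\theta(t)$, so that $\sup_yS(x,y)=\mu(f_j(x))$. Since $k_t(u,v)$ is Lipschitz in $t$ uniformly in $(u,v)$, Lemma 10 gives

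$$
|\mu(f_j(x))-\mu(f'_j(x))|\lesssim e(\delta).
$$

The function $\mu$ is even and bounded below on $[-2,2]$. Substituting $v=uy$ in (4) shows that $\exp(u^2/2)\mu(u)$ is nonincreasing in $|u|$. Consequently,

$$
|\mu(u)-\mu(u')|\gtrsim1\wedge\big|u-|u'|\big|,\qquad u\in[1,2],\quad u'\in[-\infty,\infty]. \tag{13}
$$

Thus $|f'_j|=f_j+O(e(\delta))$ on the interval where $f_j\in[1,2]$. On this interval $f'_j$ is continuous, nondecreasing and nonzero, and its magnitude rises from about $1$ to about $2$. It is therefore positive. ∎

### B.3 Derivatives of Gaussian Laws

For a symmetric matrix $A$ with zero diagonal, define

$$
\Psi(p;\Gamma,A)=\frac d{dt}\Phi_{\Gamma+tA}(p)\Big|_{t=0}=\sum_{u<v}A_{uv}\,\partial_u\partial_v\Phi_\Gamma(p).
$$

The next lemma shows that a derivative in any nonzero direction determines all of $\Gamma$.

**Lemma 12.** *Let $\Gamma,\Gamma'\in\mathcal K$, $\|A\|_{\max}\asymp1$ and $\|A'\|_{\max}\lesssim1$.*

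*(i) We have*

$$
\|\Gamma-\Gamma'\|_{\max}\lesssim\sup_{p\in[1,2]^J}|\Psi(p;\Gamma,A)-\Psi(p;\Gamma',A')|.
$$

*(ii) Let $J=\{a,b,j\}$, and let $|A_{aj}|,|A_{bj}|\le c_*$ for a sufficiently small constant $c_*$. Fix $t\in[1,2]$ and $t'\in[-\infty,\infty]$. Suppose that*

$$
|\Psi((u,v,t);\Gamma,A)-\Psi((u,v,t');\Gamma',A')|\le\xi
$$

*for all $u,v\in[1,2]$, and also when any one coordinate is replaced by $+\infty$ in both terms. Then*

$$
Y:=\|\Gamma-\Gamma'\|_{\max}+1\wedge|t-t'|\ \lesssim\ \xi+|\Gamma_{ab}-\Gamma'_{ab}|.
$$

**Proof.** (i) The signed measure $\Psi(\cdot;\Gamma,A)$ has a real-analytic density and Fourier transform

$$
-\tfrac12(y^TAy)\exp(-y^T\Gamma y/2).
$$

If two such distribution functions agree on a box, their densities agree everywhere. The quadratic terms of the transforms then give $A=A'$. Since $A\ne0$, we also get $\Gamma=\Gamma'$.

Likewise, if the derivative in a direction $(\dot\Gamma,\dot A)$ vanishes on a box, then

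$$
y^T\dot Ay=\tfrac12(y^TAy)(y^T\dot\Gamma y)\quad\text{for all }y.
$$

Comparing degrees gives $\dot A=\dot\Gamma=0$.

Suppose the asserted bound fails. Then there is a sequence along which the right side, divided by the distance between $(\Gamma,A)$ and $(\Gamma',A')$, tends to zero. By compactness and the first observation, both parameters converge to the same limit along a subsequence. A limit of their normalized differences contradicts the second observation.

(ii) Write $\Psi=\sum A_{uv}\phi_{uv}q_{uv}$, summed over the three pairs. Here $\phi_{uv}$ is the bivariate density at the two thresholds, and $q_{uv}$ is the conditional probability that the third variable lies below its threshold. When $\phi'_{uv}=0$, put $q'_{uv}=0$.

Replacing the third coordinate by $+\infty$ gives $|A_{uv}\phi_{uv}-A'_{uv}\phi'_{uv}|\le\xi$. Hence

$$
\Big|\sum A_{uv}\phi_{uv}(q_{uv}-q'_{uv})\Big|\le4\xi.
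$$

We have $|q_{uv}-q'_{uv}|\lesssim Y$, by smoothness if $|t-t'|\le1$ and trivially otherwise. Also $|A_{ab}|\phi_{ab}\gtrsim1$. Therefore

$$
\xi_1:=\sup_{[1,2]^2}|q_{ab}-q'_{ab}|\lesssim\xi+c_*Y.
$$

By Gaussian regression, $q_{ab}(u,v)=\Phi(w_0-w_1u-w_2v)$, and its values lie in a fixed compact subset of $(0,1)$. If $\xi_1$ is below a small constant, applying $\Phi^{-1}$ at three corners of the square shows that the primed and unprimed coefficients differ by $O(\xi_1)$. Let $H$ be the $\{a,b\}$ block of $\Gamma$, let $w=(w_1,w_2)^T$, and put $\sigma=(1+w^THw)^{-1/2}$. Then

$$
t=\sigma w_0,\qquad(\Gamma_{aj},\Gamma_{bj})^T=\sigma Hw.
$$

Thus $Y\lesssim\xi_1+|\Gamma_{ab}-\Gamma'_{ab}|$. This is also true for larger $\xi_1$, since $Y\le3$. For small $c_*$, the term $c_*Y$ is absorbed. ∎

### B.4 From One Pair to All Pairs

Let $(a,b)$ be a pair with $\operatorname{osc}\Sigma_{ab}\asymp\Delta$, and put $e=e(\Delta)$. Lemma 11 controls $\Sigma_{ab}$, $f_a$ and $f_b$, and gives

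$$
\Delta|\gamma-1|\lesssim e. \tag{14}
$$

Fix $J\supset\{a,b\}$ with $|J|\le4$, and restrict all matrices to $J$. Let $\tau=c\Delta$ for a small constant $c$. We may assume $\bar r\le\tau$. Until $c$ is fixed, only constants written $C_c$ and the window lengths depend on it.

By continuity, choose $z_0,z_1$ with $\|\Sigma(z_1)-\Sigma(z_0)\|_{\max}\asymp\tau$. By (S), there is a window pair at scale $\Delta$ around these points such that $\Sigma$ varies by $O(\tau)$ on $I_0\cup I_1$ and $\|\mathbb E\nabla\Sigma\|_{\max}\asymp\tau$. Put

$$
\Gamma=\mathbb E\Sigma_V,\qquad A=\frac{\mathbb E\nabla\Sigma}\tau,\qquad Q(p)=\frac1\tau\mathbb E\big[\Psi(p;\Sigma_V,\nabla\Sigma)-\Psi(p;\Gamma,\nabla\Sigma)\big].
$$

The fundamental theorem of calculus gives

$$
\frac{D(x)}{\lambda\tau}=\Psi(f(x);\Gamma,A)+Q(f(x)). \tag{15}
$$

For a companion, define $\Gamma',A',Q'$ in the same way, with $\gamma\tau$ in place of $\tau$. Let $\mathcal E=\sup_z\|\Sigma-\Sigma'\|_{\max}$ on $J$. In $\|p-p'\|_\infty$ we ignore coordinates set to $+\infty$ in both vectors.

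**Lemma 13.** *Every companion satisfying (14) has $\|A'\|_{\max}\lesssim1$ and*

$$
\mathcal E\lesssim\|\Gamma-\Gamma'\|_{\max}+e,\qquad |Q(p)-Q'(p')|\lesssim e+\tau\big(\mathcal E+1\wedge\|p-p'\|_\infty\big).
$$

**Proof.** By (7) and (14), each function $\theta'_{jk}-\theta_{jk}$ has oscillation $O(e)$. Either it is $O(e)$ throughout, or it has constant sign and its magnitude is always at least half its maximum. Since $\Gamma'-\Gamma$ is an average of values of $\Sigma'-\Sigma$, the first inequality follows.

For $z,\tilde z\in I_0\cup I_1$, (7) and the integral mean value formula for the sine give

$$
\Sigma'(z)-\Sigma'(\tilde z)=\gamma\{\Sigma(z)-\Sigma(\tilde z)\}+O(\tau\mathcal E+\bar r).
$$

Put $U=\Sigma_V-\Gamma$ and $U'=\Sigma'_V-\Gamma'$. Then $\nabla\Sigma$, $\nabla\Sigma'$, $U$ and $U'$ are all $O(\tau)$, which bounds $A'$. By (14), both $\nabla\Sigma'/\gamma-\nabla\Sigma$ and $U'-U$ are $O(\tau\mathcal E+e)$. Finally,

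$$
Q(p)=\frac1\tau\,\mathbb E\int_0^1\partial_\Gamma^2\Phi_{\Gamma+vU}(p)[\nabla\Sigma,U]\,dv,
$$

and $Q'$ has the same form with $\Gamma'$, $\nabla\Sigma'/\gamma$ and $U'$. The Hessian is bounded and Lipschitz in $(\Gamma,p)$. Replacing one factor at a time proves the second inequality. ∎

**Completion of the proof of Proposition 8.** For the model $P'$, identity (15) holds with $D',f',\Gamma',A',Q'$ and the same denominator $\lambda\tau$. Put $p=f(x)$ and $p'=f'(x)$. By (10) and Lemma 13,

$$
|\Psi(p;\Gamma,A)-\Psi(p';\Gamma',A')|\le C_ce+C\tau\big(\mathcal E+1\wedge\|p-p'\|_\infty\big). \tag{16}
$$

We first show that, for every $j$,

$$
|f_j-f'_j|\lesssim e\quad\text{on }\{f_j\in[1,2]\}. \tag{17}
$$

This is known for $j=a,b$. For any other $j$, take $J=\{a,b,j\}$. If $\Sigma_{aj}$ or $\Sigma_{bj}$ has oscillation at least $c^2\Delta$, Lemma 11 gives the bound $C_ce$.

Otherwise $|A_{aj}|,|A_{bj}|\le c$. Fix $x_j$ with $f_j(x_j)\in[1,2]$, and put $Y=\mathcal E+1\wedge|f_j(x_j)-f'_j(x_j)|$. When $p_a,p_b\in[1,2]$, replacing $p'_a,p'_b$ by $p_a,p_b$ in (16) costs $O(e)$. Also $|\Gamma_{ab}-\Gamma'_{ab}|\lesssim e$. Lemmas 12(ii) and 13 now give

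$$
Y\le C_ce+C\tau Y.
$$

Since $\tau\le2c$, fixing $c$ small proves (17).

Finally, take any pair $(j,k)$ and let $J=\{a,b\}\cup\{j,k\}$, with a new choice of $c$. Every $p\in[1,2]^J$ equals $f(x)$ for some $x$, and then $\|p-p'\|_\infty\lesssim e$ by (17). Inequality (16) and Lemmas 12(i) and 13 give $\mathcal E\le C_ce+C\tau\mathcal E$. For small $c$ this yields $\mathcal E\lesssim e$. Together with Lemma 9, this proves the proposition. ∎

## Appendix C. Proof of Theorem 4

We work on the events of Lemma 7. We may assume that $r$ is small, since otherwise any output suffices. For a window pair at a resolved scale $t$, the difference $\widehat D=\widehat F_{I_1}-\widehat F_{I_0}$ satisfies (10) in place of $D'$.

Empirical distribution functions on four coordinates need to be evaluated at only $n^{O(1)}$ points. Apart from the linear programs, all other searches below are over bounded sets of bounded dimension. We carry them out on grids of mesh $1/n$, at a cost of $O(r)$ in accuracy.

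**Step 1: increments.** Partition $[0,1]$ into cells of length $\asymp r^{1/\beta}$, and split each cell into $K$ equal parts, where $K$ is a large constant. For each pair, point $x$ and cell, fit a polynomial in $z$ of degree less than $\beta$. Choose it to minimize, over the $K$ parts $I$, the largest difference between its design average on $I$ and $\widehat F_I(x)$.

The Taylor polynomial of $\lambda\Phi_{\Sigma(z)}(f(x))+R_0(x)$ has discrepancy $O(\bar r)$. So the difference between the two polynomials has all $K$ averages $O(\bar r)$. By Markov's inequality for polynomials, on one part this difference keeps its sign and at least half its maximum magnitude. Hence the fit satisfies $\widehat P_z(x)=P_z(x)+O(\bar r)$.

Make $\widehat P_z$ piecewise constant in $z$ with mesh $1/n$. By (9),

$$
\widehat y_{jk}(z):=\Lambda(\widehat P_z-\widehat P_0)=\lambda\{\theta_{jk}(z)-\theta_{jk}(0)\}+O(\bar r).
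$$

Thus, for any $\widehat\lambda\in[\lambda_0,1]$, the angles $o_{jk}+\widehat y_{jk}/\widehat\lambda$ define a companion with $\gamma=\lambda/\widehat\lambda$, provided they are the angles of a path in $\mathcal K$. We search only over such paths.

Let $(a,b)$ maximize $\operatorname{osc}\widehat y_{jk}$, with maximum $\widehat\Delta$. If either $\Delta$ or $\widehat\Delta$ is resolved, then $\widehat\Delta\asymp\Delta\asymp\operatorname{osc}\Sigma_{ab}$.

If $\widehat\Delta$ is not resolved, or if $e(\widehat\Delta)\ge r+\varepsilon$, then $\psi(\Delta)\asymp r+\varepsilon$. In this case estimate $\theta_{jk}(z)$ by applying $\Lambda$ to $\widehat P_z$ minus the product of its margins. The error is $O(r+\varepsilon)$, as in Lemma 9, and we stop.

Otherwise $\psi(\Delta)\asymp e:=e(\Delta)$. Since $\bar r/\Delta$ is small, the points defining the window pairs of Appendix B can be located from $\widehat y$ instead of $\theta$. We use $\tau=c\widehat\Delta$.

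**Step 2: varying pairs.** Consider $(a,b)$ and every pair with $\operatorname{osc}\widehat y_{jk}\ge c^2\widehat\Delta$, where $c$ is the constant used in Step 3. For each attached window pair, put $\widehat S=\widehat D/\|\widehat D\|_\infty=S+O(e)$.

By linear programming, find the signed measure $\widetilde S$ on the grid of sample coordinates that is closest to $\widehat S$ in the supremum norm, subject to $\|\widetilde S\|_{\rm TV}\le C$. Moving the mass of $S$ up to this grid, and discarding mass beyond it, gives a feasible measure at distance $O(e)$. By (12), $\int\widetilde S\,d\widetilde S=\mathcal T(\theta)+O(e)$.

Choose $\widehat\theta=o+\widehat y/\widehat\lambda$ so that $\mathcal T(\widehat\theta)$ best matches these values at the two endpoints. By Lemma 10, the choice $(o,\widehat\lambda)=(\theta(0),\lambda)$ has discrepancy $O(e)$. The same lemma then shows that the minimizer satisfies $\widehat\theta=\theta+O(e)$ and (14).

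Compute $\widehat\mu=\mu+O(e)$ from $\nu_{\widehat\theta}$. For $u\in[1,2]$, set

$$
x_j(u)=\sup\Big\{x:\sup_y\widehat S(x,y)\ge\widehat\mu(u)\Big\}.
$$

By (13) and the monotonicity of $\mu$ on $[0,\infty]$,

$$
f_j(x_j(u))=u+O(e). \tag{18}
$$

From now on, fix the $\widehat\lambda$ and $\widehat\theta_{ab}$ obtained from $(a,b)$.

**Step 3: remaining margins.** For a set $J$, offsets $o$ and a matrix $B$ with $\|B\|_{\max}\asymp1$, define the discrepancy

$$
\Big|\frac{\widehat D(x)}{\widehat\lambda\tau}-\Psi(p';\Gamma',B)-\gamma Q'(p')\Big|. \tag{19}
$$

The product $\gamma Q'$ is computable without knowing $\gamma$. By (15) and Lemma 13, a discrepancy of order $e$ implies (16) with $p=f(x)$ and $A'=B/\gamma$. Conversely, the offsets $\theta_{jk}(0)$ give $\mathcal E\lesssim e$. With these offsets and $B=\gamma A$, the discrepancy is $O(e)$ whenever $f(x)=p'+O(e)$.

For a node $j$ not covered by Step 2 and for $t\in[1,2]$, take $J=\{a,b,j\}$, $p'=(u,v,t)$ and $x=(x_a(u),x_b(v),x_j)$. Minimize the maximum of (19) over the points listed in Lemma 12(ii). The minimization is over $x_j$, the two free offsets, and $B$ subject to $|B_{aj}|,|B_{bj}|\lesssim c$.

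The minimum is $O(e)$. Apply Lemma 12(ii) with the primed and unprimed quantities exchanged, and absorb the $\tau$ term as in the proof of (17). The minimizer $x_j(t)$ then satisfies (18).

**Step 4: all entries.** For each $(j,k)$, take $J=\{a,b\}\cup\{j,k\}$ and $x=(x_i(p'_i))_{i\in J}$. Minimize, over the free offsets and $B$, the maximum of (19) over $p'\in[1,2]^J$. The minimum is $O(e)$. As at the end of Appendix B, Lemmas 12(i) and 13 give $\mathcal E\lesssim e$. Return $\widetilde\Sigma_{jk}=\sin(o_{jk}+\widehat y_{jk}/\widehat\lambda)$.

There are $O(d^2)$ subproblems, each of cost $n^{O(1)}$. ∎

## Appendix D. Proof of Theorem 5

Fix a smooth function $\omega$ supported in $[0,1]$ with range $[0,1]$. Put

$$
g_t(z)=t\,\omega\big(z/(C_0t^{1/\beta})\big),\qquad g_0=0.
$$

For large $C_0$ and small $\Delta_0\le1/4$, every $t\le\Delta_0$ has $g_t\in\mathcal H(\beta,L)$, $\operatorname{osc}g_t=t$ and $\int g_t^2\lesssim t^{2+1/\beta}$.

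Let $N_t$ be the standard bivariate normal law with correlation $t$. Let $\widetilde N_t$ be the same law with its covariance divided by $1+t$. It is nonparanormal with latent correlation $t$, and its covariance has eigenvalues $1$ and $(1-t)/(1+t)$. Hence, for $0\le t\le1/4$,

$$
\frac{d\widetilde N_t}{dN_0}\le\sqrt{\frac{1+t}{1-t}}\le1+2t. \tag{20}
$$

On this range, Gaussian integration shows that $\chi^2(N_t\|N_0)$, $\chi^2(N_0\|N_t)$ and $\chi^2(\widetilde N_t\|N_0)$ are $O(t^2)$.

The first two coordinates have clean law $H_z=N_{g_\Delta(z)}$. Let $O$ be the standard normal law on the remaining coordinates, which contain $m=\lfloor d/2\rfloor-1\ge d/5$ disjoint pairs. Write $O_l[\rho]$ for $O$ with its $l$th pair given the law $\rho$. In each construction below, $\delta\le\Delta_0$ when $c$ is small.

**The uncontaminated term.** Let $\delta=c(\log d/n)^{\beta/(2\beta+1)}$, and set

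$$
P^0_z=H_z\otimes O,\qquad P^l_z=H_z\otimes O_l[N_{g_\delta(z)}].
$$

The divergence for one observation $(X,Z)$ is $\chi_1^2\lesssim\delta^{2+1/\beta}$.

**The drift term.** For $\Delta>0$, let $\delta=c\min(\varepsilon,\eta/\Delta)$ and $\lambda=1/(1+2\delta)$. The clean law $P^0_z=H_z\otimes O$ can also be written as

$$
\lambda H_z\otimes O_1[\widetilde N_\delta]+R_z,\qquad R_z=H_z\otimes\big(O-\lambda O_1[\widetilde N_\delta]\big).
$$

By (20), $R_z$ is nonnegative. Its mass is at most $2\delta\le\varepsilon$, and its drift is at most $C\delta\Delta\le\eta$. The two models have identical observable laws.

**The remaining term.** Let

$$
\delta=c\min\Big\{\varepsilon,\sqrt{\log d/(n\Delta^{2+1/\beta})}\Big\},\qquad\lambda=1/(1+2\delta),
$$

with $\delta=c\varepsilon$ if $\Delta=0$. Set

$$
\begin{aligned}
P^0_z&=\lambda H_z\otimes O+(1-\lambda)N_0\otimes O,\\
P^l_z&=\lambda H_z\otimes O_l[\widetilde N_\delta]+N_0\otimes\big(O-\lambda O_l[\widetilde N_\delta]\big).
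\end{aligned}
$$

Each contamination is nonnegative by (20), has mass at most $\varepsilon$, and does not depend on $z$. Moreover,

$$
P^l_z-P^0_z=\lambda(H_z-N_0)\otimes(O_l[\widetilde N_\delta]-O),\qquad P^0_z\ge\lambda H_z\otimes O.
$$

It follows that $\chi_1^2\lesssim\delta^2\int g_\Delta^2\lesssim\delta^2\Delta^{2+1/\beta}$.

In the first and third constructions, $n\chi_1^2\le(\log d)/5$ for small $c$. Under $P^0$ the $m$ pairs are independent of each other and of $(Z,X_1,X_2)$. The centered likelihood ratios for different $l$ are therefore orthogonal, and

$$
\chi^2\Big(\frac1m\sum_{l=1}^m(P^l)^{\otimes n}\,\Big\|\,(P^0)^{\otimes n}\Big)=\frac{(1+\chi_1^2)^n-1}m\le\frac{d^{1/5}-1}m\le1.
$$

The total variation distance is thus at most $1/2$, so the two errors of any test sum to at least $1/2$.

All the latent correlation matrices are block diagonal, with blocks of size at most two and correlations at most $1/4$. They satisfy the required bounds and have $\Delta(P)\ge\Delta$. Each null has no edge other than $(1,2)$. Each alternative has another pair whose correlation reaches $\delta$ and whose precision entry then has magnitude at least $\delta$. The largest of the values of $\delta$ above is at least $c\,\psi_*(\Delta)/3$. ∎
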